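\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}
\title{Generic full convergence of the proximal point method\\
for lower semicontinuous multiobjective functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
We analyze the proximal point method for $m$ objectives on $\R^n$ that are only lower
semicontinuous. Its accumulation points are critical in a sense stronger than those of Clarke and
Mordukhovich, but bounded sequences need not converge. Our main result is that almost every
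perturbation removes this failure. After almost any polynomial of degree at most $m$ is added to
the objectives, all bounded sequences generated by the method converge. For parameters bounded away
from zero, the distance between iterates is also controlled by a power of the decrease of the
objectives. The degree $m$ is optimal for this statement. A random, arbitrarily small $C^2$
perturbation gives every exponent below the optimal threshold $1/2$. No convexity, Lipschitz
continuity, definability or Kurdyka--\L ojasiewicz property is assumed.

\noindent{\bf Keywords.} Multiobjective optimization $\cdot$ Proximal point method $\cdot$
Full convergence $\cdot$ Generic perturbation.

\noindent{\bf AMS Classification.} 90C29 $\cdot$ 90C26 $\cdot$ 49J52.

\section{Introduction}
In a multiobjective problem several criteria compete, and one looks for points at which they cannot
all be improved. Bonnel, Iusem and Svaiter \cite{BIS} designed a proximal point method for convex
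problems of this kind. Without convexity, two questions arise: whether the accumulation points of
the method are critical, and whether the whole sequence converges.

Bento, Ferreira and Sousa Junior \cite[Theorem 3.1]{BFS} answered the first question for maxima of
finitely many functions with Lipschitz gradients. They obtained Pareto--Clarke criticality, assuming
that the proximal parameters are large enough and that the sublevel sets met by the method are
convex. Locally Lipschitz objectives with nonconvex sublevel sets were treated in \cite{BCLSS}, and
then in \cite{BCLMS} with limiting subgradients and in Hilbert spaces. Optimality conditions for
subproblems with directionally Lipschitzian data appear in \cite{BCLMS2}. On the second question,
these papers and \cite{APO,BCS} obtain full convergence only under some form of convexity,
quasiconvexity or pseudoconvexity. For one objective, a \L ojasiewicz inequality can replace
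convexity \cite{AB}.

We address both questions for arbitrary lower semicontinuous objectives on $\R^n$. A short argument
gives a stronger conclusion than \cite[Theorem 3.1]{BFS} under weaker hypotheses. The main
contribution concerns full convergence. It can fail even for a $C^2$ function, but we prove that it
holds, with a H\"older estimate, for almost every perturbation of any given problem. One
perturbation works for all starting points, all bounded parameter sequences and all choices of
solutions of the subproblems.

Generic linear perturbations have been studied for semialgebraic scalar problems \cite{DIL} and for
smooth strongly convex multiobjective problems \cite{HHIKT}. In the scalar semialgebraic case they
make the critical points isolated, and convergence follows. Pareto critical points typically remain
nonisolated after perturbation, and we show that a common linear term is insufficient for $m\ge3$.
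Our proof instead excludes long chains of almost critical points with almost equal values. It
borrows Minty's parametrization \cite{Minty}, applied to hypomonotone data as in \cite{PR}, and the
use of polynomial perturbations and covering estimates from the theory of prevalence \cite{HSY,SYC}.
Imposing conditions at several points at once is the idea of multijet transversality \cite{Mather}.

Section~\ref{s2} fixes the notation and proves a lemma on almost critical points. Section~\ref{s3}
contains the main theorem, its proof, and examples on its sharpness. Section~\ref{s4} lists the
questions left open.

\section{Preliminaries}\label{s2}
Let $I:=\{1,\dots,m\}$ and $e:=(1,\dots,1)\in\R^m$. We write $y\preceq z$ if $y_j\le z_j$ for all
$j\in I$, and $y\prec z$ if all these inequalities are strict. Norms of vectors are Euclidean, $B_R$
is the closed ball of radius $R$ about $0\in\R^n$, and $\mathcal P_d$ is the space of polynomials on
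$\R^n$ of degree at most $d$, with Lebesgue measure.

A map $F=(f_1,\dots,f_m)$ is called \emph{lower semicontinuous} if each
$f_j:\R^n\to\R\cup\{+\infty\}$ is lower semicontinuous and $\dom F:=\{x:F(x)\in\R^m\}$ is nonempty.
Closed constraints are thus included. For $X\subset\dom F$, the set
$\operatorname{argmin}_w\{F(x):x\in X\}$ of weak Pareto solutions consists of the $x\in X$ such that
no $u\in X$ satisfies $F(u)\prec F(x)$. For $y\in\R^m$ put
\[
h_{F,y}(x):=\max_{j\in I}\,(f_j(x)-y_j).
\]
This expression is nonincreasing in $y$, and $h_{F+pe,y}=h_{F,y}+p$ for every $p:\R^n\to\R$.

\begin{definition}
A point $\bar x\in\dom F$ is \emph{proximal Pareto critical} if, for some $\lambda>0$,
\begin{equation}\label{crit}
\max_{j\in I}\,(f_j(u)-f_j(\bar x))+\frac{\lambda}{2}\|u-\bar x\|^2\ge0,\qquad u\in\R^n.
\end{equation}
\end{definition}

\begin{remark}\label{r:crit}
Let $F$ be Lipschitz near $\bar x$. Taking $u=\bar x+tv$ with $t\downarrow0$ in \eqref{crit} shows
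that, for every $v$, some $f_j$ has a nonnegative upper Dini derivative in the direction $v$. Its
Clarke derivative is then nonnegative too, so $\bar x$ is Pareto--Clarke critical in the sense of
\cite{BFS}. For locally Lipschitz objectives restricted to a closed set $X$, \eqref{crit} and the
Fermat, sum and maximum rules \cite[Proposition 1.114, Theorems 3.36 and 3.46]{Mor} give
$0\in\sum_jz_j\partial f_j(\bar x)+N_X(\bar x)$, where $z\succeq0$, $\sum_jz_j=1$, and the
subdifferential and normal cone are the limiting ones. This is the inclusion derived in the proof of
\cite[Theorem 5]{BCLMS}. The function $\min\{x,0\}$ satisfies both of these conditions at $0$, but
not \eqref{crit}.
\end{remark}

For an arbitrary $h:\R^n\to\R\cup\{+\infty\}$, $R\ge1$ and $\delta>0$, define the set of almost
critical points with value almost zero by
\[
K(h,R,\delta):=\{x\in B_R:\ h(x)\le2\delta^2\ \text{ and }\ h(u)+R\|u-x\|^2\ge0
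\text{ for all }u\in\R^n\}.
\]
For $M\ge1$, let $\mathcal C(R,M)$ be the set of $p\in C^2(\R^n)$ with $\|\nabla p\|\le M$ and
$\|\nabla^2p\|\le M$ on $B_R$. Put
\[
L:=2R+M+1,\qquad \xi(x,p):=Lx-\nabla p(x).
\]
The following lemma says that, if $x\in K(h+p,R,\delta)$, the $n$ coordinates of $\xi(x,p)$ nearly
determine the point $x$ together with the value and gradient of $p$ there.

\begin{lemma}\label{l:jet}
There is $C_0=C_0(R,M)$ with the following property. Let $p,\tilde p\in\mathcal C(R,M)$,
$x\in K(h+p,R,\delta)$ and $a\in K(h+\tilde p,R,\delta)$. If
$\|\xi(x,p)-\xi(a,\tilde p)\|\le\delta$, then $\|x-a\|\le3\delta$ and
\begin{equation}\label{match}
|p(a)-\tilde p(a)|\le C_0\delta^2,\qquad \|\nabla p(a)-\nabla\tilde p(a)\|\le C_0\delta .
\end{equation}
\end{lemma}
\begin{proof}
Let $r:=\|x-a\|$. We have $h(a)+\tilde p(a)\le2\delta^2$ and $h(a)+p(a)+Rr^2\ge0$. Subtracting, and
then exchanging the roles of the two points, gives
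\begin{equation}\label{two}
(\tilde p-p)(a)\le2\delta^2+Rr^2,\qquad (p-\tilde p)(x)\le2\delta^2+Rr^2 .
\end{equation}
By Taylor's formula,
\[
p(x)-p(a)\ge\langle\nabla p(x),x-a\rangle-\tfrac M2r^2,\qquad
\tilde p(a)-\tilde p(x)\ge-\langle\nabla\tilde p(a),x-a\rangle-\tfrac M2r^2 .
\]
Adding the inequalities in \eqref{two} therefore yields
$\langle\nabla p(x)-\nabla\tilde p(a),x-a\rangle\le4\delta^2+(L-1)r^2$. Hence
\[
r^2-4\delta^2\le\langle\xi(x,p)-\xi(a,\tilde p),x-a\rangle\le\delta r,
\]
and $r\le3\delta$. The definition of $\xi$ now gives
$\|\nabla p(x)-\nabla\tilde p(a)\|\le(3L+1)\delta$, so
$\|\nabla(p-\tilde p)(a)\|\le(3L+3M+1)\delta$. Finally,
\[
-2\delta^2-Rr^2\le(p-\tilde p)(a)\le(p-\tilde p)(x)+\|\nabla(p-\tilde p)(a)\|\,r+Mr^2,
\]
and the second inequality in \eqref{two} completes the proof.
\end{proof}
When \eqref{match} holds, we say that $p$ \emph{matches} the pair $(a,\tilde p)$.

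\section{Proximal Algorithm for Lower Semicontinuous Multiobjective Optimization}\label{s3}
Let $F$ be lower semicontinuous. A \emph{proximal sequence} of $F$ is any sequence with
$x^0\in\dom F$ and
\begin{equation}\label{method}
x^{k+1}\in\operatorname{argmin}_w\Big\{F(x)+\frac{\lambda_k}{2}\|x-x^k\|^2e^k:\ x\in\Omega_k\Big\},
\qquad \Omega_k:=\{x:F(x)\preceq F(x^k)\},
\end{equation}
where $e^k\succ0$, $\|e^k\|=1$, $\lambda_k>0$ and $\bar\lambda:=\sup_k\lambda_k<\infty$. Given
$\alpha>0$, we say that a lower semicontinuous map $G$ has the \emph{convergence property with
exponent $\alpha$} if the following hold.
\begin{description}
\item[(P1)] Every proximal sequence of $G$ that has an accumulation point converges.
\item[(P2)] For each $R_0\ge1$ there are $C,\eta_0>0$ such that every proximal sequence of $G$ with
$\lambda_i\le R_0$ and $\lambda_ie^i_j\ge1/R_0$ for all $i,j$ satisfies
\[
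\|x^k-x^l\|\le C\,\|G(x^k)-G(x^l)\|^{\alpha}
\]
whenever $k<l$, $\|x^k\|\le R_0$, $\|G(x^k)\|\le R_0$ and $\|G(x^k)-G(x^l)\|\le\eta_0$.
\end{description}
Letting $l\to\infty$ in (P2) bounds the distance to the limit by the remaining decrease of the
objectives. The main result is the following.

\begin{theorem}\label{main}
Let $F=(f_1,\dots,f_m)$ be lower semicontinuous on $\R^n$.
\begin{enumerate}
\item[\rm(a)] Every accumulation point of a proximal sequence of $F$ satisfies \eqref{crit} with
$\lambda=\bar\lambda$. If such a point exists and all the sets $\Omega_k$ are convex, the sequence
converges. If the $f_j$ are bounded below, \eqref{method} is well defined for every $x^0\in\dom F$.
\item[\rm(b)] Let $\chi\in C^2(\R^n)$ be positive and let $d\ge m$. For almost every
$q\in\mathcal P_d$, the map $F+\chi q\,e$ has the convergence property with every exponent
\[
0<\alpha<\frac{1}{4m-2+n(m-1)(m-2)} .
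\]
\item[\rm(c)] For each $\varepsilon>0$ there is a random function $p\in C^2(\R^n)$, whose law depends
only on $n$ and $\varepsilon$, such that $|p|$, $\|\nabla p\|$ and $\|\nabla^2p\|$ are at most
$\varepsilon$ on $\R^n$ and, almost surely, $F+pe$ has the convergence property with every exponent
$0<\alpha<1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) contains \cite[Theorem 3.1]{BFS}. There, $F$ is continuous on the closure of an open set
$\Omega\supset\Omega_0$ and locally Lipschitz in $\Omega$. Setting $f_j=+\infty$ outside
$\bar\Omega$ does not change \eqref{method}, and Remark~\ref{r:crit} applies.

If the $f_j$ are bounded below, so are the perturbed objectives in (c). The same holds in (b) for
$\chi(x)=\exp(-\|x\|^2)$, or for $\chi\equiv1$ when $\dom F$ is bounded. If, in these cases, some
$f_j$ is coercive, then all proximal sequences of the perturbed map converge. By (a), their limits
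$x^*$ are proximal Pareto critical for that map. When the gradient of the perturbation is bounded by
$\varepsilon$, they are also nearly critical for $F$:
\[
\max_{j\in I}(f_j(u)-f_j(x^*))\ge-\varepsilon\|u-x^*\|-\frac{\bar\lambda}{2}\|u-x^*\|^2,
\qquad u\in\R^n.
\]
\end{remark}

The proof rests on three auxiliary results. The first collects what we need about a single step.

\begin{proposition}\label{p:step}
Every proximal sequence of $F$ has the following properties, for every $k$:
\begin{enumerate}
\item[\rm(i)] $h_{F,y}(u)+\frac{\lambda_k}{2}\|u-x^k\|^2\ge0$ for all $u\in\R^n$ and
$y\preceq F(x^{k+1})$;
\item[\rm(ii)] $\|x^{k+1}-x^k\|\le\|u-x^k\|$ for all $u\in\Omega_{k+1}$;
\item[\rm(iii)] $\frac{\lambda_k}{2}e^k_j\|x^{k+1}-x^k\|^2\le f_j(x^k)-f_j(x^{k+1})$ for some $j\in I$;
\item[\rm(iv)] all its accumulation points belong to $\Omega_k$.
\end{enumerate}
\end{proposition}
\begin{proof}
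Write $F_k$ for the objective in \eqref{method}. If (i) fails at $u$, then $e^k_j\le1$ gives
$F(u)\preceq F_k(u)\prec F(x^{k+1})$. Thus $u\in\Omega_k$ and $F_k(u)\prec F_k(x^{k+1})$, contrary to
\eqref{method}. If (ii) fails at $u$, the same contradiction follows from $e^k\succ0$ and
$\Omega_{k+1}\subset\Omega_k$. Item (iii) says that $F_k(x^k)\prec F_k(x^{k+1})$ is false. Item (iv)
holds because $\Omega_k$ is closed and contains $x^l$ for $l\ge k$.
\end{proof}

An \emph{$(R,\delta,\rho)$-chain} of $G$ is a finite sequence of points of one set
$K(h_{G,y},R,\delta)$, with $y\in\delta^2\Z^m\cap[-R,R]^m$, such that consecutive points are at
distance at most $\delta$ and the two endpoints are at distance at least $\rho$. We call $y$ the
\emph{level} of the chain. The numbers $1,\frac12,\frac14,\dots$ are called \emph{dyadic}.

\begin{lemma}\label{l:conv}
Let $G$ be lower semicontinuous and $0<\beta<1$. Suppose that for each integer $R\ge1$ there is
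$\delta_R\in(0,1]$ such that $G$ has no $(R,\delta,\delta^\beta)$-chain with $\delta\le\delta_R$
dyadic. Then $G$ has the convergence property with exponent $\beta/2$.
\end{lemma}
\begin{proof}
Consider a proximal sequence of $G$, an integer $R\ge\bar\lambda$, a dyadic $\delta\le\delta_R$ and
indices $k<l$ such that
\begin{equation}\label{hyp}
\begin{gathered}
\|x^k\|\le R-2,\qquad\|G(x^k)\|\le R-2,\qquad\|G(x^k)-G(x^l)\|\le\delta^2,\\
\|x^{i+1}-x^i\|\le\delta\quad\text{whenever }k\le i<l\text{ and }x^i\in B_R .
\end{gathered}
\end{equation}
We claim that $\|x^l-x^k\|\le2\delta^\beta$. Round the coordinates of $G(x^l)$ down to obtain
$y\in\delta^2\Z^m$. Then $y\in[-R,R]^m$ and $y\preceq G(x^i)\preceq y+2\delta^2e$ for $k\le i\le l$.
By Proposition~\ref{p:step}(i), every $x^i\in B_R$ with $k\le i<l$ lies in $K(h_{G,y},R,\delta)$. If
there were a first index $i\in(k,l)$ with $\|x^i-x^k\|\ge\delta^\beta$, then $x^k,\dots,x^i$ would
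lie in $B_R$ and form an $(R,\delta,\delta^\beta)$-chain. Hence $\|x^{l-1}-x^k\|<\delta^\beta$. The
last step has length at most $\delta$, and the claim follows.

To prove (P1), let $\bar x$ be an accumulation point. By Proposition~\ref{p:step}(iv), the
nonincreasing sequence $\{G(x^k)\}$ is bounded below by $G(\bar x)$, so it converges. Fix an integer
$R\ge\max\{\bar\lambda,\|\bar x\|+3,\sup_k\|G(x^k)\|+2\}$. If a subsequence $\{x^{i_s}\}$ converges
to some $\hat x$, items (ii) and (iv) give $\|x^{i_s+1}-x^{i_s}\|\le\|\hat x-x^{i_s}\|\to0$. By
compactness, for each $\delta>0$ only finitely many steps that start in $B_R$ are longer than
$\delta$. Thus, for each dyadic $\delta\le\delta_R$, there is $k$ such that
$\|x^k-\bar x\|\le\delta$ and \eqref{hyp} holds for all $l>k$. The claim gives
$\limsup_l\|x^l-\bar x\|\le3\delta^\beta$, and we let $\delta\to0$.

To prove (P2), take an integer $R\ge R_0+2$ and $\eta_0:=\delta_R^2/(8R_0)$. Let
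$\eta:=\|G(x^k)-G(x^l)\|\le\eta_0$. By Proposition~\ref{p:step}(iii), all steps between $k$ and $l$
have length at most $\sqrt{2R_0\eta}$. This settles the case $\eta=0$. Otherwise, choose a dyadic
$\delta$ with $2R_0\eta\le\delta^2\le8R_0\eta$. Then \eqref{hyp} holds, and
$\|x^l-x^k\|\le2(8R_0\eta)^{\beta/2}$.
\end{proof}

It remains to show that chains are unlikely. Points $a^1,\dots,a^N$ are called
\emph{$\sigma$-separated} if there is one coordinate $\nu$ such that
$|a^i_\nu-a^{i'}_\nu|\ge\sigma$ for all $i\ne i'$.

\begin{lemma}\label{l:count}
Let $N\ge1$, $0<\rho\le1$, $\sigma:=\rho/(4N\sqrt n)$ and $0<\delta\le\sigma/8$. Let $p$ be a random
function with values in $\mathcal C(R,M)$. Suppose that, for any $\sigma$-separated
$a^1,\dots,a^N\in B_R$ and any $\tilde p_1,\dots,\tilde p_N\in\mathcal C(R,M)$, the probability that
$p$ matches all the pairs $(a^i,\tilde p_i)$ is at most $\Pi$. Then $F+pe$ has no
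$(R,\delta,\rho)$-chain outside an event of probability at most
\begin{equation}\label{bound}
C\,\delta^{-2m-n}\,(\rho/\delta)^{n(N-1)-N}\,\Pi,
\end{equation}
where $C$ depends only on $m,n,N,R,M$.
\end{lemma}
\begin{proof}
There are at most $C\delta^{-2m}$ levels. Fix one of them, $y$, and consider the deterministic set
\[
\mathcal A:=\{(a,\tilde p):\ \tilde p\in\mathcal C(R,M),\ a\in K(h_{F,y}+\tilde p,R,\delta)\}.
\]
Choose a maximal subset $\mathcal J\subset\mathcal A$ whose elements have images under $\xi$ at
mutual distances greater than $\delta$. Since $\xi(\mathcal A)\subset B_{LR+M}$, it has at most
$C\delta^{-n}$ elements. Call an $N$-tuple of elements of $\mathcal J$ \emph{admissible} if its
points are $\sigma$-separated and its images under $\xi$ are at mutual distances at most
$5(L+M)\rho$. Once the first element is chosen, there are at most $C(\rho/\delta)^n$ choices for each
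of the others. So the number $Z$ of admissible tuples all of whose elements are matched by $p$
satisfies
\begin{equation}\label{mean}
\mathbb E Z\le C\delta^{-n}(\rho/\delta)^{n(N-1)}\,\Pi .
\end{equation}

Suppose that $F+pe$ has a chain of level $y$. Stop it at the first point whose distance from the
initial point is at least $\rho$. Its diameter is then at most $4\rho$. Some coordinate $\nu$ sweeps
an interval of length at least $\rho/\sqrt n=4N\sigma$, in steps of size at most $\delta$. Every
closed subinterval of length $\delta$ therefore contains the $\nu$th coordinate of a point of the
chain. Take $N$ subintervals of length $\sigma$ at mutual distances at least $2\sigma$. For each of
them, select $\lfloor\sigma/(8\delta)\rfloor\ge\sigma/(16\delta)$ points of the chain whose $\nu$th
coordinates lie in it and differ pairwise by at least $7\delta$.

For each selected point $x$ we have $(x,p)\in\mathcal A$. By maximality, there is
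$(a,\tilde p)\in\mathcal J$ with $\|\xi(x,p)-\xi(a,\tilde p)\|\le\delta$. By Lemma~\ref{l:jet}, $p$
matches this pair and $\|x-a\|\le3\delta$. In particular, distinct selected points give distinct
pairs. Now take one selected point for each subinterval. The $\nu$th coordinates of the
corresponding points $a$ differ by at least $2\sigma-6\delta\ge\sigma$. Since $\xi(\cdot,p)$ is
$(L+M)$-Lipschitz on $B_R$, the images of the pairs under $\xi$ differ by at most
$4(L+M)\rho+2\delta$. The tuple is thus admissible.

Hence a chain of level $y$ forces $Z\ge(\sigma/(16\delta))^N$. Markov's inequality, \eqref{mean} and
a sum over $y$ give \eqref{bound}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
(a) Let $x^{k_s}\to\bar x$. By Proposition~\ref{p:step}(iv), we may take $y=F(\bar x)$ in item (i).
Passing to the limit along $k_s$ gives \eqref{crit} with $\lambda=\bar\lambda$. If $\Omega_{k+1}$ is
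convex, item (ii) says that $x^{k+1}$ is the projection of $x^k$ onto it, so
$\|x^{k+1}-\bar x\|\le\|x^k-\bar x\|$. As in the usual Fej\'er argument, $x^k\to\bar x$. If the $f_j$
are bounded below, the sum of the components of the objective in \eqref{method} is lower
semicontinuous and coercive. It has a minimizer on the nonempty closed set $\Omega_k$, and this
minimizer is a weak Pareto solution.

\smallskip
In the rest of the proof, $R\ge1$ is an integer, $\beta\in(0,1)$, $\rho:=\delta^\beta$, and $\delta$
is dyadic and small enough for Lemma~\ref{l:count}. Constants $C$ do not depend on $\delta$ or on the
pairs $(a^i,\tilde p_i)$. If, for every $R$, the bounds \eqref{bound} are summable over $\delta$, then
the Borel--Cantelli lemma and Lemma~\ref{l:conv} give the convergence property with exponent
$\beta/2$ almost surely. This property passes to smaller exponents, so countably many values of
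$\beta$ suffice.

\smallskip
(b) Since $\mathcal P_d$ is a countable union of balls, we may take $q$ uniformly distributed in a
ball $Q\subset\mathcal P_d$. Then $p:=\chi q$ takes values in some $\mathcal C(R,M)$. We apply
Lemma~\ref{l:count} with $N=m$. Let $a^1,\dots,a^m\in B_R$ be $\sigma$-separated, say in the first
coordinate, and put $t_i:=a^i_1$. Let $S$ be the set of $q\in Q$ such that $\chi q$ matches given
pairs $(a^i,\tilde p_i)$, $i\in I$. Define the linear map $\Phi:\mathcal P_d\to\R^{mn+1}$ by
\[
\Phi(q):=\Big((q(a^i))_{i\in I},\ \ \partial_1q(a^1),\ \
(\partial_\nu q(a^i))_{i\in I,\ 2\le\nu\le n}\Big).
\]
The functions $1/\chi$ and $\nabla\chi$ are bounded on $B_R$. So any $q,q'\in S$ satisfy
$|(q-q')(a^i)|\le C\delta^2$ and $\|\nabla(q-q')(a^i)\|\le C\delta$. Thus $\Phi(S)$ lies in a box of
volume at most $C\delta^{2m+1+m(n-1)}$.

Let $V\subset\mathcal P_m\subset\mathcal P_d$ be the $(mn+1)$-dimensional space of polynomials
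\[
A_1(x_1)+\sum_{\nu=2}^nx_\nu A_\nu(x_1),\qquad \deg A_1\le m,\qquad \deg A_\nu\le m-1\quad(\nu\ge2).
\]
On $V$ we have $\partial_\nu q(a^i)=A_\nu(t_i)$ for $\nu\ge2$. The matrix of $\Phi|_V$ in the monomial
basis is therefore block triangular. Its diagonal consists of $n-1$ Vandermonde matrices with nodes
$t_1,\dots,t_m$ and one confluent Vandermonde matrix in which $t_1$ is a double node. Hence
\[
|\det\Phi|_V|=\prod_{i<i'}|t_i-t_{i'}|^n\prod_{i=2}^m|t_i-t_1|\ \ge\ \sigma^{nm(m-1)/2+m-1}.
\]
The measure of the intersection of $S$ with any translate of $V$ is at most the volume of the box
divided by this determinant. As $Q$ is bounded, Fubini's theorem allows us to take
\[
\Pi=C\,\delta^{mn+m+1}\rho^{-nm(m-1)/2-m+1}.
\]
The bound \eqref{bound} becomes
\[
C\,\delta\,\rho^{-\kappa}=C\,\delta^{1-\beta\kappa},\qquad \kappa:=2m-1+\tfrac12n(m-1)(m-2)\ge1 .
\]
It is summable for every $\beta<1/\kappa$, which proves (b).

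\smallskip
(c) Fix a smooth function $\psi$ supported in $(-1,1)^n$ and equal to $1$ on $[-2/3,2/3]^n$. For
$\ell\ge1$ and $b\in\Z^n$, let $(\theta_{\ell,b},\zeta_{\ell,b})$ be independent and uniformly
distributed in $[-1,1]\times[-1,1]^n$. Define
\[
p(x):=c\,\varepsilon\sum_{\ell\ge1}\frac{4^{-\ell}}{\ell^2}\sum_{b\in\Z^n}\psi(2^\ell x-b)
\big(\theta_{\ell,b}+\langle\zeta_{\ell,b},2^\ell x-b\rangle\big).
\]
For each $\ell$, a point belongs to the supports of at most $2^n$ terms. So the series converges
uniformly together with its derivatives of orders one and two, and the required bounds hold for a
suitable $c=c(n)>0$.

Let $a^1,\dots,a^N$ be $\sigma$-separated. Choose $\ell$ with $\sigma/4<2^{-\ell}\le\sigma/2$, and
$b^i\in\Z^n$ with $2^\ell a^i-b^i\in[-1/2,1/2]^n$. Then $\psi(2^\ell\cdot-b^i)$ equals $1$ near $a^i$
and vanishes near $a^{i'}$ for $i'\ne i$. Condition on all coefficients except those with indices
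$(\ell,b^1),\dots,(\ell,b^N)$. The $N$ matching events become independent. At $a^i$, the gradient
condition in \eqref{match} confines $\zeta_{\ell,b^i}$ to a ball of radius $C\ell^2\delta/\rho$. Given
$\zeta_{\ell,b^i}$, the value condition confines $\theta_{\ell,b^i}$ to an interval of length
$C\ell^2(\delta/\rho)^2$. We may therefore take $\Pi=C\ell^{2N(n+1)}(\delta/\rho)^{N(n+2)}$. Since
$\ell\le C|\ln\delta|$, the bound \eqref{bound} is at most
\[
C\,|\ln\delta|^{2N(n+1)}\,\delta^{(1-\beta)(3N+n)-2m-n}.
\]
For any $\beta<1$, this is summable once $N$ is fixed with $3N(1-\beta)>2m+n$. This proves (c).
\end{proof}

We turn to the sharpness of the theorem. The first example satisfies all the hypotheses of
\cite[Theorem 3.1]{BFS} except the convexity of $\Omega_k$, and shows that (P1) can fail without a
perturbation. Like the known examples for gradient descent \cite{AMA}, it uses a winding valley.

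\begin{example}\label{ex1}
Let $m=1$, $n=2$ and
\[
f(s,r):=r^4+|r|^3(s-\sin\ln|r|)^2+\max\{|s|-1,0\}^3,
\]
where the middle term is $0$ for $r=0$. This function is coercive and $C^2$, and all its critical
points have $r=0$. Take $x^0=(0,1)$ and $\lambda_k\equiv\lambda$, and write $x^k=(s_k,r_k)$. Then
$x^k=x^{k+1}+\nabla f(x^{k+1})/\lambda$. On $\Omega_0$ we have $|r|\le1$ and $|\partial_rf|\le Cr^2$.
For large $\lambda$ this gives $|r_k-r_{k+1}|\le r_{k+1}^2/2$, so $r_k>0$ for all $k$. Since
$s\,\partial_sf>0$ for $|s|>1$, we also have $|s_k|\le1$. By Theorem~\ref{main}(a), $r_k\to0$.

Put $t_k:=\ln r_k$ and $\omega_k:=s_k-\sin t_k$. Both sequences have increments $O(r_k)$, and
$t_k\to-\infty$. So $\sin t_k$ comes within $O(r_k)$ of each of $1$ and $-1$ infinitely often. If
$|\omega_k|/r_k\to\infty$, then $\omega_k$ would eventually have constant sign, contradicting
$|s_k|\le1$ at those indices. Hence $\omega_k=O(r_k)$ along a subsequence, and $f(x^k)\le2r_k^4$ for
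infinitely many $k$. For such $k$, every $l\ge k$ with $t_l\ge t_k-7$ satisfies
$\omega_l^2\le f(x^k)/r_l^3\le2\exp(21)\,r_k$. These $t_l$ sweep an interval longer than $2\pi$ with
vanishing steps. Thus every point of $[-1,1]\times\{0\}$ is an accumulation point.
\end{example}

In the next example, the additional objectives absorb the perturbation.

\begin{example}\label{ex2}
Let $m\ge2$, $n=m+1$ and $\chi\equiv1$. In each case below there is a polynomial map $F$, restricted
to a compact set, such that the assertion holds for \emph{every} $q$ in a neighborhood of $0$ in
$\mathcal P_d$.
\begin{enumerate}
\item[(i)] If $d\le m-1$, then $F+qe$ violates (P2) for every $\alpha>0$.
\item[(ii)] If $2d+1\le m$, then $F+qe$ violates (P1).
\item[(iii)] If $m\ge15$ and $d$ is arbitrary, then $F+qe$ has a convergent proximal sequence with
$\sum_k\|x^{k+1}-x^k\|=\infty$.
\item[(iv)] If $d$ is arbitrary, then $F+qe$ violates (P2) for every $\alpha>1/(m+1)$.
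\end{enumerate}

Write $x=(z,w)$ with $z=(s,r)\in\R^2$ and $w\in W:=[-1,1]^{m-1}$. Choose a compact set
$D\subset[-1,1]^2$, a polynomial $g(z)$ and distinct monomials $\mu_1(z),\dots,\mu_{m-1}(z)$. Let
$\Lambda_1,\dots,\Lambda_m$ be the linear forms $w_1,\dots,w_{m-1},-\sum_iw_i$, multiplied by a
constant so large that $\max_j\Lambda_j(w)\ge2\sum_i|w_i|$ on $\R^{m-1}$. Set
\[
f_j(z,w):=g(z)+\sum_{i=1}^{m-1}w_i\mu_i(z)+\Lambda_j(w)\quad\text{on }D\times W,
\]
and $f_j:=+\infty$ elsewhere. Given $w^*\in W$, put
$\varphi(z):=g(z)+\sum_iw^*_i\mu_i(z)+q(z,w^*)$.

For small $q$ we have $|\partial q/\partial w_i|\le1$ on $[-1,1]^n$. So for each $(z,w)\in D\times W$
there is $j$ with $(f_j+q)(z,w)\ge(f_j+q)(z,w^*)=\varphi(z)+\Lambda_j(w^*)$. Consequently, if
$\tau>0$, $z^0\in D$ and
\begin{equation}\label{scalar}
z^{k+1}\in\operatorname{argmin}\Big\{\varphi(z)+\frac\tau2\|z-z^k\|^2:\ z\in D\Big\},
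\end{equation}
then $(z^k,w^*)$ is a proximal sequence of $F+qe$ with $e^k=e/\sqrt m$ and $\lambda_k=\tau\sqrt m$.

Let $c_i(w)$ be the coefficient of $\mu_i$ in $q(\cdot,w)$. For small $q$ and any
$\gamma\in[-1/2,1/2]^{m-1}$, the map $w\mapsto\gamma-c(w)$ sends $W$ into itself. By Brouwer's
theorem, we can thus choose $w^*$ so that each $\mu_i$ has coefficient $\gamma_i$ in $\varphi-g$.
Below we discard the constant term of $\varphi$, which does not affect \eqref{scalar}.

For (i), take $D=[-1,1]\times\{0\}$, $g=0$, $\mu_i=s^i$, $\tau=1$ and $\gamma=(-t,0,\dots,0)$ with
small $t>0$. Then $\varphi=-ts$ on $D$. The sequence starting at $s=-1$ reaches $s=1$ in finitely many
steps, while each objective decreases by $2t$. Let $t\to0$.

For (ii) and (iii), take $\gamma=0$ and $\tau=400$. Let $D$ be the closure of a curve $z(t)$, $t\ge1$,
and let $z^0=z(1)$, with the following data:
\[
\begin{array}{llll}
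\text{(ii)}& z(t)=(\sin t,\exp(-t)),& g=r^2,&
\text{the $\mu_i$ include $s^a$ and $rs^{a-1}$ for $1\le a\le d$};\\[2pt]
\text{(iii)}& z(t)=(t^{-1}\sin t,\,t^{-1}),& g=r^4,&
\text{the $\mu_i$ include the $14$ monomials of degrees $1$ to $4$}.
\end{array}
\]
Then $\varphi-g$ has small coefficients. It is divisible by $r^2$ in (ii), and has only terms of
degree at least $5$ in (iii). In both cases, for small $q$, we get $0\le\varphi\le2g$ on $D$ and
$\frac{d}{dt}\varphi(z(t))<0$. Now \eqref{scalar} gives $\|z^{k+1}-z^k\|\le\sqrt{g(z^k)}/10$. Looking
at the second coordinate, we find that $z^k=z(t_k)$ for all $k$, with $0\le t_{k+1}-t_k\le1/9$. If
$\{t_k\}$ had a finite limit $\bar t$, then $z(\bar t)$ would minimize
$\varphi+\frac\tau2\|\cdot-z(\bar t)\|^2$ on $D$, contradicting the negative derivative. Hence
$t_k\to\infty$. In (ii), $\sin t_k$ does not converge. In (iii), $z^k\to0$, but for each large integer
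$i$ some $t_k$ is within $1/9$ of $\pi/2+i\pi$. The corresponding first coordinates alternate in sign
and have size at least $1/(4i)$, so the length is infinite.

For (iv), take $D=[-1,1]\times\{0\}$, $g=s^{m+1}$ and $\mu_i=s^i$, and regard $\varphi$ as a function
of $s$. When $q=0$, the system $\varphi'(\bar s)=\dots=\varphi^{(m)}(\bar s)=0$ in the unknowns
$(w^*,\bar s)$ has the solution $(0,0)$, with invertible Jacobian. For small $q$, the implicit function
theorem gives a nearby solution, and $\varphi^{(m+1)}(\bar s)>0$. For large $\tau$ the subproblems
\eqref{scalar} are strongly convex, and a sequence $\{s_k\}$ starting slightly to the right of $\bar s$
decreases strictly to $\bar s$. Since $\varphi(s_k)-\varphi(\bar s)=O((s_k-\bar s)^{m+1})$, (P2) forces
$\alpha\le1/(m+1)$.
\end{example}

\begin{remark}
By Examples~\ref{ex1} and \ref{ex2}(i), the condition $d\ge m$ in Theorem~\ref{main}(b) cannot be
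weakened for any $m$. By Example~\ref{ex2}(iii), convergence in (b) cannot be improved to finite
length, which is what Kurdyka--\L ojasiewicz arguments yield. By Example~\ref{ex2}(iv), polynomials
cannot give the range of exponents in (c) when $m\ge2$.

The threshold $1/2$ in (c) is also optimal. Take $F=\|\cdot\|^2e$ and $\varepsilon\le1$, so that
$\varphi:=\|\cdot\|^2+p$ is strongly convex with $\|\nabla^2\varphi\|\le3$. Its scalar proximal
sequences with a constant parameter are proximal sequences of $F+pe$. They converge to the minimizer
$x^*$, and do not reach it unless $x^0=x^*$. As
$\varphi(x^k)-\varphi(x^*)\le\frac32\|x^k-x^*\|^2$, (P2) fails for $\alpha>1/2$.
\end{remark}

\section{Conclusions}\label{s4}
Lower semicontinuity is enough for the accumulation points of \eqref{method} to be proximal Pareto
critical. It is also enough for all bounded proximal sequences to converge, after almost every
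perturbation of the two kinds in Theorem~\ref{main}. The degree $m$ in part (b) and the threshold
$1/2$ in part (c) are optimal. We do not know the best exponent in (b) for $m\ge2$, or whether (P1)
alone holds generically for degrees $m/2\le d<m$. We also leave open whether (P1) holds generically
when each objective receives its own linear perturbation.

\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for
analytic cost functions, SIAM J. Optim. 16 (2005), 531--547.
\bibitem{APO} H. C. F. Apolin\'ario, E. A. Papa Quiroz, P. R. Oliveira, A scalarization proximal point
method for quasiconvex multiobjective minimization, J. Global Optim. 64 (2016), 79--96.
\bibitem{AB} H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions
involving analytic features, Math. Program. 116 (2009), 5--16.
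\bibitem{BCLMS} G. C. Bento, J. X. Cruz Neto, J. O. Lopes, B. S. Mordukhovich, P. R. Silva Filho, A
refined proximal algorithm for nonconvex multiobjective optimization in Hilbert spaces, J. Global
Optim. 92 (2025), 187--203. Numbering as in arXiv:2403.09922.
\bibitem{BCLMS2} G. C. Bento, J. X. Cruz Neto, J. O. Lopes, B. S. Mordukhovich, P. R. Silva Filho,
Regularized multiobjective optimization with directionally Lipschitzian data, arXiv:2511.16336 (2025).
\bibitem{BCLSS} G. C. Bento, J. X. Cruz Neto, G. L\'opez, A. Soubeyran, J. C. O. Souza, The proximal
point method for locally Lipschitz functions in multiobjective optimization with application to the
compromise problem, SIAM J. Optim. 28 (2018), 1104--1120.
\bibitem{BCS} G. C. Bento, J. X. Cruz Neto, A. Soubeyran, A proximal point-type method for
multicriteria optimization, Set-Valued Var. Anal. 22 (2014), 557--573.
\bibitem{BFS} G. C. Bento, O. P. Ferreira, V. L. Sousa Junior, Proximal point method for a special
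class of nonconvex multiobjective optimization functions, arXiv:1504.00424 (2015).
\bibitem{BIS} H. Bonnel, A. N. Iusem, B. F. Svaiter, Proximal methods in vector optimization, SIAM J.
Optim. 15 (2005), 953--970.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Generic minimizing behavior in semialgebraic
optimization, SIAM J. Optim. 26 (2016), 513--534.
\bibitem{HHIKT} N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto, Topology of Pareto sets of
strongly convex problems, SIAM J. Optim. 30 (2020), 2659--2686.
\bibitem{HSY} B. R. Hunt, T. Sauer, J. A. Yorke, Prevalence: a translation-invariant ``almost every''
on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992), 217--238.
\bibitem{Mather} J. N. Mather, Generic projections, Ann. of Math. 98 (1973), 226--245.
\bibitem{Minty} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962),
341--346.
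\bibitem{Mor} B. S. Mordukhovich, Variational Analysis and Generalized Differentiation I: Basic Theory,
Springer, Berlin, 2006.
\bibitem{PR} R. A. Poliquin, R. T. Rockafellar, Prox-regular functions in variational analysis, Trans.
Amer. Math. Soc. 348 (1996), 1805--1838.
\bibitem{SYC} T. Sauer, J. A. Yorke, M. Casdagli, Embedology, J. Stat. Phys. 65 (1991), 579--616.
\end{thebibliography}
\end{document}
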